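# On the Representer Theorem for Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The representer theorem of Micchelli and Pontil asserts that a minimizer of a regularization functional over a reproducing kernel Hilbert space of $\mathcal Y$-valued functions is a sum of kernel sections with coefficients in $\mathcal Y$. As printed, it is false when $\mathcal Y$ is infinite dimensional, even for the square loss with a polynomial penalty. We prove a corrected theorem in a few lines, by expanding one square and applying the Riesz lemma. It contains the whole original statement for finite dimensional $\mathcal Y$ and, more generally, for every kernel and sample for which that statement is true. For arbitrary kernels it covers continuous convex functionals, without duality theory, and nonconvex Lipschitz losses, under a condition on the penalty which we show to be necessary.

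## 1 Introduction

A representer theorem replaces the search for a function by the search for one coefficient per data point. For functions with values in a Hilbert space $\mathcal Y$, the standard reference is the paper of Micchelli and Pontil [10]. We take as its main result Theorem 4.2 there, which concerns the functional

$$E(f):=V\big((f(x_1),\dots,f(x_m)),\|f\|^2\big) \tag{1.1}$$

on a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $K$. It makes the following assertion.

**(R)** *Let $V:\mathcal Y^m\times\mathbb R_+\to\mathbb R_+$ be strictly increasing in its last argument. Then each minimizer of $E$ equals $\sum_{j=1}^m K_{x_j}c_j$ for some $c_1,\dots,c_m\in\mathcal Y$. If $V$ is strictly convex, there is at most one minimizer.*

No proof of (R) in this generality can exist, since Examples 3.1 and 5.1 below refute it. The familiar argument by orthogonal projection only places the minimizer in the closure of the set of such sums. In infinite dimensions, the coefficients themselves have been obtained by differentiation for smooth losses and by Lagrange duality for convex ones.

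Our aim is a single elementary argument which yields the finite dimensional, smooth and convex cases together, for local as well as global minimizers. The simplification lies in producing the coefficients when $\mathcal Y$ is an arbitrary Hilbert space. For finite dimensional $\mathcal Y$ alone the projection argument is already very short, and we do not claim to improve on it.

Section 2 fixes notation. Section 3 uses minimal norm interpolation to show why (R) must be corrected. Section 4 contains the theorem and its proof, and depends only on Section 2. Section 5 constructs kernels which show that the added hypotheses are needed. Section 6 compares the proof with earlier ones and credits its ingredients.

## 2 Reproducing kernel Hilbert spaces

Let $\mathcal X$ be a set and $\mathcal Y$ a real Hilbert space. We write $(\cdot,\cdot)$ for the inner products of $\mathcal Y$ and of the direct sum $\mathcal Y^m$, and put $\mathbb R_+:=[0,\infty)$.

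**Definition 2.1** *A Hilbert space $\mathcal H$ of functions from $\mathcal X$ to $\mathcal Y$, with inner product $\langle\cdot,\cdot\rangle$, is an RKHS if all the functionals $f\mapsto(y,f(x))$, $x\in\mathcal X$, $y\in\mathcal Y$, are continuous. The vector representing this functional is denoted by $K_xy$, and the kernel is given by $K(x',x)y:=(K_xy)(x')$.*

Fix $x_1,\dots,x_m\in\mathcal X$. For $f\in\mathcal H$ and $c\in\mathcal Y^m$ set

$$Af:=(f(x_1),\dots,f(x_m)),\qquad A^*c:=\sum_{j=1}^mK_{x_j}c_j,\qquad \mathcal S:=\{A^*c:c\in\mathcal Y^m\}.$$

The definition gives

$$(c,Af)=\langle A^*c,f\rangle,\qquad\text{and hence}\qquad \operatorname{Ker}A=\mathcal S^\perp. \tag{2.1}$$

In this notation $E(f)=V(Af,\|f\|^2)$, and (R) claims that minimizers belong to $\mathcal S$.

## 3 Minimal norm interpolation

In [10], assertion (R) is deduced from the claim that minimal norm interpolants belong to $\mathcal S$. However, every element of the closure $\overline{\mathcal S}$ is such an interpolant.

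**Proposition 3.1** *Every $f_0\in\overline{\mathcal S}$ is the unique interpolant of least norm to the data $Af_0$. It is also the unique minimizer of (1.1) for some $V$ as in (R). Thus (R) can hold for all $V$ only if $\mathcal S$ is closed.*

PROOF. If $Af=Af_0$, then $f-f_0\perp f_0$ by (2.1), so $\|f\|^2=\|f_0\|^2+\|f-f_0\|^2$. This proves the first claim. For the second, take $V(y,t):=t$ when $y=Af_0$ and $V(y,t):=t+\|f_0\|^2+1$ otherwise. □

**Example 3.1:** Let $\mathcal X=\{x\}$, $m=1$ and $\mathcal Y=L^2(0,1)$, with variable $\omega$. Identify each $u\in L^2(0,1)$ with the function on $\mathcal X$ whose value is $\sqrt\omega\,u$, and give this function the norm of $u$. We obtain an RKHS in which

$$Au=\sqrt\omega\,u,\qquad A^*c=\sqrt\omega\,c .$$

Since $\operatorname{Ker}A=\{0\}$, the space $\mathcal S$ is dense. It does not contain $u=1$, because $\omega^{-1/2}\notin L^2(0,1)$. By Proposition 3.1, (R) fails.

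The same example contradicts Lemma 3.1 and Theorems 3.1, 3.2 and 4.3 of [10]. The gap there is the identification of $(\operatorname{Ker}A^*)^\perp$ with $\operatorname{Ran}A$ rather than with its closure. Theorems 4.1 and 4.4 of [10] are not affected, and neither is the case $\dim\mathcal Y<\infty$.

## 4 Regularization

Throughout this section $V:\mathcal Y^m\times\mathbb R_+\to\mathbb R$ is strictly increasing in its last argument. Lowering that argument therefore lowers $V$. The next definition asks that this remain so when the other arguments move slowly at the same time.

**Definition 4.1** *For $y\in\mathcal Y^m$ and $t>0$, let $D(y,t)$ be the set of $z\in\mathcal Y^m$ such that*

$$V(y-sz,\,t-s)<V(y,t)$$

*for a sequence of positive numbers $s$ tending to zero. This set always contains $0$. We call $V$ regular at $(y,t)$ if $D(y,t)$ contains a ball $\{z:\|z\|<r\}$ with $r>0$.*

**Theorem 4.1** *Every local minimizer $f_0$ of $E$ lies in $\overline{\mathcal S}$. It has the form $f_0=\sum_{j=1}^mK_{x_j}c_j$, with $c\in\mathcal Y^m$, in each of the following cases:*

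(a) *$\mathcal S$ is closed, as it is whenever $\dim\mathcal Y<\infty$;*

(b) *$f_0=0$, or $V$ is regular at $(Af_0,\|f_0\|^2)$.*

*If $V$ is convex, then $E$ has at most one minimizer.*

PROOF. For the representation we may assume $f_0\ne0$. Put $y:=Af_0$ and $t:=\|f_0\|^2$, and take any $g\in\mathcal H$ with $\langle f_0,g\rangle=1$. For all small $s>0$ we have

$$\|f_0-sg\|^2=t-2s+s^2\|g\|^2\le t-s,$$

and therefore

$$V(y,t)\le E(f_0-sg)\le V(y-sAg,\,t-s).$$

Thus

$$\langle f_0,g\rangle=1\quad\Longrightarrow\quad Ag\notin D(y,t). \tag{4.1}$$

Since $0\in D(y,t)$, rescaling $g$ in (4.1) shows that $f_0$ is orthogonal to $\operatorname{Ker}A=\mathcal S^\perp$. So $f_0\in\overline{\mathcal S}$, which also settles (a).

If $D(y,t)$ contains the ball of radius $r$, the same rescaling gives

$$r\,|\langle f_0,g\rangle|\le\|Ag\|,\qquad g\in\mathcal H. \tag{4.2}$$

Hence $Ag\mapsto\langle f_0,g\rangle$ is a well defined bounded linear functional on $\operatorname{Ran}A$. The Riesz lemma, in the closure of $\operatorname{Ran}A$, provides $c$ with $\langle f_0,g\rangle=(c,Ag)$ for all $g$. By (2.1), $f_0=A^*c$, which settles (b).

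Finally, let $V$ be convex, and let $f\ne g$ have midpoint $u$. Then $\|u\|^2<\tau:=\frac12(\|f\|^2+\|g\|^2)$, so $E(u)<V(Au,\tau)\le\frac12(E(f)+E(g))$. Thus $f$ and $g$ cannot both be minimizers. □

Regularity is a property of $V$ alone, and for the usual functionals it is checked directly.

**Proposition 4.1** *Let $y\in\mathcal Y^m$ and $t>0$. Then $V$ is regular at $(y,t)$ in each of the following cases:*

(a) *$V$ is convex and $V(\cdot,0)$ is upper semicontinuous at $y$;*

(b) *$V$ is Fréchet differentiable at $(y,t)$ and $\partial_tV(y,t)>0$;*

(c) *$V$ is the sum of a locally Lipschitz function $Q$ on $\mathcal Y^m$ and a function $h$ on $\mathbb R_+$ satisfying*

$$\limsup_{s\downarrow0}\frac{h(t)-h(t-s)}{s}>0. \tag{4.3}$$

PROOF. (a) Since $V(y,0)<V(y,t)$, we have $V(y-tz,0)<V(y,t)$ for all $z$ near $0$. For $0<s<t$, the point $(y-sz,t-s)$ lies on the open segment between $(y,t)$ and $(y-tz,0)$. Convexity gives $z\in D(y,t)$.

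(b) The derivative of $s\mapsto V(y-sz,t-s)$ at $0$ is $-(\nabla_yV(y,t),z)-\partial_tV(y,t)$, which is negative for all $z$ near $0$.

(c) Let $L>0$ be a Lipschitz constant for $Q$ near $y$. Choose $a>0$ with $h(t)-h(t-s)\ge as$ along a sequence $s\downarrow0$. Far enough along this sequence, $V(y-sz,t-s)-V(y,t)\le s(L\|z\|-a)$, which is negative when $\|z\|<a/L$. □

**Example 4.1:** The penalties $\mu\|f\|^p$, with $\mu,p>0$, satisfy (4.3) at every $t>0$. With these penalties the representation holds for every kernel, every output space and every locally Lipschitz loss. This includes the square, hinge, Huber and $\epsilon$-insensitive losses, and nonconvex losses such as the truncated square loss.

## 5 Kernels for which the representation fails

Proposition 3.1 and Theorem 4.1(a) show that, for a given kernel and sample, (R) is true exactly when $\mathcal S$ is closed. We now examine the hypotheses on $V$. The function used in Proposition 3.1 was discontinuous, but smoothness alone does not save (R).

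**Example 5.1:** In the space of Example 3.1, let

$$V(y,t):=9\|y-\sqrt\omega\|^2+(t-1)^3+1 .$$

This function is nonnegative and strictly increasing in $t$. Write $u=1-v$ and set

$$\delta:=\|Av\|,\qquad d:=1-\|u\|^2=\int_0^1(2v-v^2)\,d\omega,$$

so that $E(u)=1+9\delta^2-d^3$. For every $\epsilon>0$ we have, pointwise,

$$2v-(1+\omega/\epsilon)v^2\le\frac1{1+\omega/\epsilon}\le\frac12\sqrt{\epsilon/\omega}.$$

Integration gives $d\le\sqrt\epsilon+\delta^2/\epsilon$. If $d>0$, the choice $\epsilon=d^2/4$ yields $d^3\le8\delta^2$, and this inequality is trivial if $d\le0$. Hence $E(u)\ge1+\delta^2$. The unique minimizer is $u=1$, which is not in $\mathcal S$.

**Example 5.2:** Convexity alone does not suffice either. In the same space, use a Hamel basis to extend $Au\mapsto\int_0^1u$ to a linear functional $\ell$ on $\mathcal Y$, and let $V(y,t):=(2-\ell(y))^2+t$. With $\alpha:=\int_0^1u$ we have $E(u)\ge(2-\alpha)^2+\alpha^2\ge2$, and $E(u)=2$ exactly when $u=1$.

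The penalty in Example 5.1 violates (4.3) at a single point. Any such violation leads to a counterexample.

**Theorem 5.1** *For a strictly increasing $h:\mathbb R_+\to\mathbb R_+$ the following are equivalent:*

(a) *for every output space, RKHS and sample, and every locally Lipschitz $Q:\mathcal Y^m\to\mathbb R_+$, all minimizers of $E(f)=Q(Af)+h(\|f\|^2)$ lie in $\mathcal S$;*

(b) *condition (4.3) holds at every $t>0$.*

PROOF. Theorem 4.1 and Proposition 4.1(c) show that (b) implies (a). Suppose that (4.3) fails at $t$. Then $\eta(d):=h(t)-h(t-d)$, which is bounded on $(0,t]$, satisfies $\eta(d)/d\to0$ as $d\downarrow0$. We can therefore choose $C>0$ with $\eta(d)\le Cd$ on $(0,t]$, and then a sequence $t=\tau_0>\tau_1>\cdots$ tending to zero such that

$$\eta(d)\le Cd/\sqrt n\qquad\text{whenever } n\ge1 \text{ and } 0<d\le\min(t,2\tau_{n-1}). \tag{5.1}$$

Put $a_k:=\sqrt{\tau_{k-1}-\tau_k}$ for $k\ge1$. Then $a=(a_k)\in\ell^2$, $\|a\|^2=t$ and $\sum_{k>n}a_k^2=\tau_n$. Take $\mathcal X=\{x\}$, $m=1$ and $\mathcal Y=\ell^2$. As in Example 3.1, identify $\mathcal H$ with $\ell^2$ by assigning to $u$ the value $Au:=(a_ku_k)$. Then $\mathcal S=\{(a_kc_k):c\in\ell^2\}$, so $a\notin\mathcal S$.

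For $u=a-v$ and any $n\ge1$, we have

$$d:=t-\|u\|^2=\sum_{k\ge1}(2a_kv_k-v_k^2)\le2\sqrt n\,\|Av\|+\tau_n .$$

Here we used the Cauchy–Schwarz inequality for $k\le n$, and $2a_kv_k-v_k^2\le a_k^2$ for $k>n$. If $d>0$, choose $n$ with $2\tau_n<d\le2\tau_{n-1}$. Then $d\le4\sqrt n\,\|Av\|$, and (5.1) gives

$$h(t)-h(\|u\|^2)\le4C\|Av\|.$$

By monotonicity this also holds if $d\le0$. For $Q(y):=5C\|y-Aa\|$ we conclude that $E(u)-E(a)\ge C\|Av\|$. So $a$ is the unique minimizer, and (a) fails. □

## 6 Previous works on the representer theorem

Three methods of proof are closest to ours.

The first is the orthogonal decomposition of Schölkopf, Herbrich and Smola [11], which remains the textbook proof [2, Theorem 6.11]. The reduction to interpolation in [10] rests on the same orthogonality. This method gives $f_0\in\overline{\mathcal S}$, and hence case (a) of Theorem 4.1. A conclusion in terms of the closed span appears, for Banach spaces, in Zhang and Zhang [12, Section 5.2]. By Proposition 3.1, no argument using only monotonicity of $V$ can give more.

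The second is to set the derivative of $E$ to zero, as in [10, Theorem 4.4] and Kadri et al. [7, Appendix B]. It is short, but excludes nonsmooth losses such as those of support vector machines.

The third is convex duality. Brouard, Szafranski and d'Alché-Buc [3, Appendix B] use it for convex losses with a quadratic penalty; see also Laforgue et al. [9, Theorem 3], and [4] for a convex representer theorem in Banach feature spaces. In the duality approach the coefficients are Lagrange multipliers in $\mathcal Y^m$, so their existence rests on strong duality with attainment in an infinite dimensional space. Section 4 replaces the Lagrangian, the conjugate functions and the duality theorem by the implication (4.1). It needs neither convexity nor an additive form of $V$, and does not even use the boundedness of $A$. Duality does provide an optimization problem for the coefficients, which our argument does not.

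The ingredients of our proof are classical. Perturbation of $f_0$ along $\operatorname{Ker}A$ is used in [10, Theorem 4.3]; we also allow directions $g$ for which $Ag$ is merely small. Definition 4.1 is a variant of the directions of decrease of Dubovitskii and Milyutin [6]. The passage from (4.2) to $f_0\in\operatorname{Ran}A^*$, proved above, is the rank one case of the range inclusion lemma of Douglas [5]. In inverse problems, such passages lead from variational inequalities to source conditions [1, 8], and the estimates in Section 5 are modeled on inequalities of that kind. We are not aware of an earlier statement of Theorem 4.1(b), Example 5.1 or Theorem 5.1.
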